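# The optimal convergence rate for discovery with overlapping experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner makes $T$ requests to $K$ experts, each of which answers with a random item, and wants to collect as many distinct interesting items as possible. Bubeck, Ernst and Garivier proved that Good-UCB is optimal in a macroscopic limit, where items have probability of order $1/T$, provided that the experts are uniform and do not overlap. They asked what happens without these assumptions, and what the optimal rate of convergence is.

We determine the minimax rate for overlapping, non-uniform experts. Suppose that no interesting item has probability above $\Lambda/T$, for a constant $\Lambda\ge1$, and that $2\le K\le T^{0.9}$. Then the minimax regret is
$$T\exp\Big(-(2+o(1))\sqrt{\log(T/K)\,\log\log T}\Big),$$
and we identify it up to polylogarithmic factors. Good-UCB has linear regret on this class. We also describe how the rate changes when $\Lambda$ grows. The upper bound adapts a fixed-point argument from multi-group mean estimation, which here squares the cost of estimation bias without any curvature assumption.

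## 1. Introduction

Many search procedures draw candidates from several random generators and gain nothing from seeing the same candidate twice. Examples include finding dangerous contingencies in a power grid, finding genetic variants across populations, and testing software. The budget is limited, the generators are unknown, and the learner must decide as it goes which one to use.

Bubeck, Ernst and Garivier (2011, 2013) formalized this as *optimal discovery with probabilistic expert advice*. There are $K$ unknown distributions $p_1,\dots,p_K$ and a set $A$ of interesting items. At each of $T$ steps, the learner selects an expert and observes a draw from it. If $D_T$ is the number of distinct items of $A$ observed, performance is measured by
$$\mathrm{Regret}_T=\mathrm{OPT}_T-\mathbb E[D_T],$$
where $\mathrm{OPT}_T$ is the best value of $\mathbb E[D_T]$ under complete information.

The problem has a natural scale, on which the budget suffices to find a constant fraction of the items. Bubeck et al. call this the *macroscopic limit*. They prove that their algorithm, Good-UCB, is optimal in this limit under three assumptions: the experts share no interesting item, their supports have equal size, and they are uniform. Section 7 of their 2011 paper asks for an analysis without these assumptions, and for the optimal rate of convergence in the macroscopic limit.

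We answer the two questions together. We drop all three assumptions and keep only the scaling
$$p_i(x)\le \Lambda/T\qquad\text{for all }i\in[K],\ x\in A. \tag{1.1}$$
Overlap changes the nature of the problem. An early discovery is worthless if later requests to another expert would have found the same item. The learner must therefore predict the end of the process from its beginning, and it loses value while it learns to do so.

### 1.1. Our contributions

- **The optimal macroscopic rate.** For fixed $\Lambda$, we determine the minimax regret up to polylogarithmic factors, including its dependence on $K$ (Theorem 5.1). The regret per request decays faster than every power of $1/\log T$ and more slowly than every power of $1/T$.

- **A characterization for heavier items.** For a moderate number of experts, one weighted polynomial approximation problem determines the regret, up to polylogarithmic factors, for all $1\le\Lambda\le\log^2T$ (Corollary 4.1). Table 1 shows the resulting regimes.

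- **Failure of Good-UCB.** Every policy that ignores the horizon has linear regret on an instance with four uniform experts of equal support size (Proposition 2.1).

- **A fixed-point analysis of bias.** We show that the bias affecting a decision is controlled by the suboptimality of the current allocation. Feeding this bound back into the analysis squares the cost of the bias. It improves the constant in the exponent from $\sqrt2$ to the optimal value $2$.

**Table 1.** Regret for $2\le K\le T^{0.9}$, with $\ell=\log T$. The last three rows are minimax results.

| Experts | Regret | Reference |
|---|---|---|
| Disjoint, Good-UCB | $O(\sqrt{KT\ell})$ | Bubeck et al. (2013) |
| Overlapping, $K=4$, $\Lambda=3$, Good-UCB | $\Omega(T)$ along a sequence of horizons | Proposition 2.1 |
| Overlapping, $\Lambda=o(\sqrt\ell)$ | $T\exp\big(-(2+o(1))\sqrt{\log(T/K)\log(\ell/\Lambda^2)}\big)$ | Theorems 5.1, 5.2 |
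| Overlapping, $\Lambda=\Omega(\sqrt\ell)$ and $o(\ell^2/\log^3\ell)$ | $T\exp\big(-\Theta((\ell^2/\Lambda)^{1/3})\big)$ | Theorem 5.2 |
| Overlapping, $\Lambda=\Omega(\ell^2/\log^3\ell)$ | at least $T/\ell^{O(1)}$ | Theorem 5.2 |

### 1.2. Related work

Predicting the number of unseen items goes back to Good and Toulmin (1956). Orlitsky et al. (2016) determined how far one can extrapolate. Raghunathan et al. (2017) treated several populations and applied their estimates to cohort design. These works bound estimation error and do not charge for the samples spent on estimation.

Our estimators and lower bounds use polynomial approximation and its dual, moment matching (Valiant and Valiant 2011, Jiao et al. 2015, Wu and Yang 2019). The idea that matched moments hide a distribution until high-order collisions appear is due to Raskhodnikova et al. (2009). Their lower bound for support size has the same general shape as our rate. Uniform approximation of the exponential is well understood (Sachdeva and Vishnoi 2014, Aggarwal and Alman 2022), and we rederive the estimates that we need.

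Battiston et al. (2018) and Franzolini et al. (2025) study Bayesian strategies for discovery in populations that share species. With known distributions, greedy selection collects a $1-1/e$ fraction of the optimum (Golovin and Krause 2011), a guarantee that allows linear regret.

The closest work on our problem is Bubeck et al. (2013). Their regret bound requires disjoint supports, and they give a four-item example in which greedy selection is suboptimal under overlap.

The closest work in method is Aznag, Cummings and Elmachtoub (2025). They analyze an index rule for multi-group mean estimation by showing that its distance from the optimal allocation is at most an increasing function of that same distance. Passing to the fixed point removes the dependence on the smallest variance. We borrow this scheme. In their setting, a good allocation reduces sampling error. In ours, it reduces bias, and the fixed point removes the dependence on the smallest curvature of the objective. Related fixed points appear in localized risk bounds (Bartlett et al. 2005). Our one-step inequality follows the Frank–Wolfe analysis of Berthet and Perchet (2017).

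### 1.3. Organization of the paper and notation

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the general bounds, Section 5 evaluates them, and Section 6 proves them. Supporting proofs are in the appendices.

Throughout, $\ell=\log T$ and $m=T/K$. Unless stated otherwise, $2\le K\le T^{0.9}$, $1\le\Lambda\le\ell^2$, and $T$ is sufficiently large. The letter $C$ denotes absolute constants. We write $X\doteq Y$ if $\ell^{-C}\le X/Y\le\ell^C$. Vectors are bold, $\mathbf e_i$ is the $i$th basis vector, and $(N)_d=N(N-1)\cdots(N-d+1)$.

We use the Markov brothers' inequality: a polynomial $q$ of degree at most $k$ on an interval of length $L$ satisfies $\sup|q'|\le(2k^2/L)\sup|q|$.

## 2. Problem formulation

An instance consists of distributions $p_1,\dots,p_K$ on a countable set and a subset $A$. Draws are independent, and a draw reveals the item and whether it lies in $A$. A policy makes at most $T$ requests, chosen adaptively and possibly at random. The benchmark $\mathrm{OPT}_T$ is the supremum of $\mathbb E[D_T]$ over all policies, including adaptive ones designed for the instance.

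Let $\mathcal H_\Lambda$ be the class of instances satisfying (1.1). The minimax regret is
$$R^*(T,K,\Lambda)=\inf_{\text{policies}}\ \sup_{\mathcal H_\Lambda}\ \mathrm{Regret}_T .$$

We work with a concave relaxation. For $\mathbf u\in\mathbb R_+^K$ and $\boldsymbol\lambda$ in the probability simplex, define
$$\Phi(\mathbf u)=\sum_{x\in A}\big(1-e^{-\sum_iu_ip_i(x)}\big),\qquad y_x(\boldsymbol\lambda)=T\sum_i\lambda_ip_i(x),\qquad f(\boldsymbol\lambda)=\frac1T\sum_{x\in A}\big(1-e^{-y_x(\boldsymbol\lambda)}\big).$$
The function $\Phi$ is concave, nondecreasing and 1-Lipschitz in $\|\cdot\|_1$, and $\Phi(T\boldsymbol\lambda)=Tf(\boldsymbol\lambda)$. On $\mathcal H_\Lambda$,
$$0\le y_x(\boldsymbol\lambda)\le\Lambda,\qquad \sum_{x\in A}y_x(\boldsymbol\lambda)\le T. \tag{2.1}$$
Fix a maximizer $\boldsymbol\lambda^*$ of $f$, and call $\Delta(\boldsymbol\lambda)=f(\boldsymbol\lambda^*)-f(\boldsymbol\lambda)\in[0,1]$ the *gap*.

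**Lemma 2.1 (Complete information benchmark).** *For any instance and any policy whose final request counts are $\mathbf n$,*
$$\big|\mathrm{Regret}_T-\big(Tf(\boldsymbol\lambda^*)-\mathbb E\,\Phi(\mathbf n)\big)\big|\le5\sqrt{KT\ell}.$$

The optimal number of requests to an expert can decrease as the horizon grows. This defeats any policy that ignores the horizon, including Good-UCB.

**Proposition 2.1 (The horizon is needed).** *For all large $N$ there is an instance with four experts, each uniform on $6N$ items, on which every policy that does not use the horizon satisfies $\mathrm{Regret}_{2N}+\mathrm{Regret}_{18N}\ge0.03N$.*

Both statements are proved in Appendix A.

## 3. The Poly-Index algorithm

The natural index for expert $i$ is
$$\partial_if(\boldsymbol\lambda)=\sum_{x\in A}p_i(x)e^{-y_x(\boldsymbol\lambda)}.$$
It is the interesting mass of that expert that would remain unseen at the horizon if the current proportions $\boldsymbol\lambda$ were maintained. To estimate it early, we replace $e^{-y}$ by a polynomial.

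**Definition 3.1 (Width).** For $k\ge1$, the width $w_k=w_k(\Lambda)$ is the least $w\ge0$ for which some polynomial $q$ of degree less than $k$ satisfies
$$|e^{-y}-q(y)|\le w^2+w\sqrt{ye^{-y}}\qquad\text{for all }y\in[0,\Lambda]. \tag{3.1}$$
We write $q_k$ for such a polynomial.

The minimum is attained by compactness. Taking $q=0$ shows that $w_k\le1$, and hence $|q_k|\le3$ on $[0,\Lambda]$. The width is nonincreasing in $k$ and nondecreasing in $\Lambda$. The second term in (3.1) permits a larger error on items that add curvature to $f$.

### 3.1. The algorithm

Set
$$J=\big\lceil e^{3\sqrt{\ell\log\ell}}\big\rceil,\qquad M=m/J^6,\qquad k_j=\max\{k:(\ell^9J/j)^k\le M\}\quad(1\le j<J).$$
Since $J=T^{o(1)}$, the degrees satisfy $1\le k_1\le k_2\le\dots\le\ell$.

> **Algorithm 1: Poly-Index$(T,K,\Lambda)$.** Set $I_1=1$. For rounds $j=1,\dots,J$:
>
> 1. Put $\boldsymbol\nu_j=(1-\frac1J)\mathbf e_{I_j}+\frac1{JK}\mathbf 1$ and $\boldsymbol\lambda_j=\frac1j\sum_{s\le j}\boldsymbol\nu_s$.
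> 2. Make an independent $\mathrm{Poisson}(T\nu_{j,i}/J)$ number of requests to each expert $i$.
> 3. If $j<J$, let $N_{i,x}$ count all draws of $x$ from expert $i$ so far, and put $N_x=\sum_iN_{i,x}$. With $r=J/j$, $u_i=T\lambda_{j,i}/r$ and $q_{k_j}(y)=\sum_dc_dy^d$, compute
> $$\hat g_{j,i}=\frac1{u_i}\sum_{x\in A:\ 1\le N_x\le\ell^3}N_{i,x}\sum_dc_d\,r^d\,(N_x-1)_d ,$$
> and choose $I_{j+1}\in\arg\max_i\hat g_{j,i}$.
>
> Stop early if $T$ requests have been made.

An index built from $q_k$ counts collisions of order up to $k$. The algorithm raises the degree when the next order of collisions becomes reliable. In the analysis we let all $J$ rounds finish, and we account for the early stop in Section 6.3.

## 4. Regret analysis for Poly-Index

### 4.1. Width and decision error

After $t$ requests, a typical expert takes part in about $(t/K)(t/T)^k$ collisions of order $k+1$. These become visible at $t\approx Tm^{-1/(k+1)}$. We will show that, until then, a request costs about $w_k^2$. This motivates the following quantity.

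**Definition 4.1 (Decision error).** $\ \rho(m,\Lambda)=\sup_{k\ge1}m^{-1/(k+1)}w_k(\Lambda)^2$.

Let $E_k$ be the best uniform error in approximating $e^{-y}$ on $[0,\Lambda]$ by a polynomial of degree less than $k$. Put $b_k=(\Lambda/4)^k/k!$.

**Lemma 4.1 (Size of the decision error).** *For $T^{0.1}\le m\le T$:*

- *(a) $e^{-\Lambda/2}b_k\le E_k\le2w_k\le16e^{\Lambda/2}b_k$.*
- *(b) If $\Lambda=o(\sqrt\ell)$, then $\log(1/\rho(m,\Lambda))=(2+o(1))\sqrt{\log m\,\log(\ell/\Lambda^2)}$.*
- *(c) If $\Lambda=\Omega(\sqrt\ell)$ and $z=(\ell^2/\Lambda)^{1/3}$, then $\Omega(z)-1\le\log(1/\rho(m,\Lambda))\le O(z+\log\ell)$.*
- *(d) $\rho(m,\Lambda)\ge1/J$ and $\rho(m/J^6,\Lambda)\le\ell^C\rho(m,\Lambda)$.*

The proof is in Appendix B.1.

### 4.2. Main regret bounds

**Theorem 4.1 (Upper bound).** *On every instance in $\mathcal H_\Lambda$, Poly-Index satisfies*
$$\mathrm{Regret}_T\le\ell^C\,T\rho(T/K,\Lambda).$$

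The theorem does not require the optimal allocation to be unique or interior, and it needs no lower bound on the curvature of $f$.

**Theorem 4.2 (Lower bounds).** *We have $R^*(T,K,\Lambda)\ge\ell^{-C}\,T\rho(T,\Lambda)$. If $\Lambda\le\sqrt\ell$, then also*
$$R^*(T,K,\Lambda)\ge\ell^{-C}e^{-2\Lambda}\,T\rho(T/K,\Lambda).$$

**Corollary 4.1.** *If $K\le e^{\sqrt{\ell\log\ell}}$, then $R^*(T,K,\Lambda)\doteq T\rho(T,\Lambda)$ for all $1\le\Lambda\le\ell^2$.*

*Proof.* By Lemma 4.1(d), $\rho(T/K,\Lambda)\le\rho(T/J^6,\Lambda)\le\ell^C\rho(T,\Lambda)$. Apply the two theorems. ∎

## 5. Instantiation of the bounds for specific regimes

### 5.1. The macroscopic regime

**Theorem 5.1 (Optimal macroscopic rate).** *Fix $\Lambda\ge1$. Uniformly over $2\le K\le T^{0.9}$,*
$$R^*(T,K,\Lambda)\doteq T\max_{k\ge1}\Big(\frac KT\Big)^{\frac1{k+1}}\Big(\frac{(\Lambda/4)^k}{k!}\Big)^2,$$
*and therefore*
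$$R^*(T,K,\Lambda)=T\exp\Big(-(2+o(1))\sqrt{\log(T/K)\log\log T}\Big). \tag{5.1}$$
*The rate (5.1) can be attained without knowing $\Lambda$.*

*Proof.* Combine Theorem 4.1 and the second bound of Theorem 4.2 with Lemma 4.1(a) and (b). For the last claim, run Poly-Index with $\log\ell$ in place of $\Lambda$ and use Lemma 4.1(b). ∎

The term $k=1$ in the maximum is of order $\sqrt{KT}$, which is the bound of Bubeck et al. (2013) up to a logarithm. Under overlap, the dominant term has $k\approx\sqrt{\log(T/K)/\log\log T}$.

### 5.2. Heavier items

**Theorem 5.2 (Growing $\Lambda$).** *Let $2\le K\le T^{0.9}$, and allow any $\Lambda\ge1$. Then*
$$\log\frac T{R^*(T,K,\Lambda)}=\begin{cases}(2+o(1))\sqrt{\log(T/K)\log(\ell/\Lambda^2)}&\text{if }\Lambda=o(\sqrt\ell),\\[2pt] \Theta\big((\ell^2/\Lambda)^{1/3}\big)&\text{if }\Lambda=\Omega(\sqrt\ell)\text{ and }\Lambda=o(\ell^2/\log^3\ell),\\[2pt] O(\log\ell)&\text{if }\Lambda=\Omega(\ell^2/\log^3\ell).\end{cases}$$

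*Proof.* In the first case, the factors $\ell^{\pm C}$ and $e^{-2\Lambda}$ in Theorems 4.1 and 4.2 contribute $o(\sqrt\ell)$ to the logarithm. Lemma 4.1(b) then gives the claim.

For the other cases, apply Lemma 4.1(c) at $T/K$ for the upper bound and at $T$ for the lower bound. In the second case $z/\log\ell\to\infty$, and in the third $z=O(\log\ell)$. Values $\Lambda>\ell^2$ are covered because $R^*\le T$ is nondecreasing in $\Lambda$. ∎

## 6. Proofs of Theorems 4.1 and 4.2

We first show that the indices estimate the gradient of a polynomial surrogate for $f$. We then bound the error of the surrogate in terms of the current gap, and solve the resulting inequality. The lower bounds come last.

### 6.1. Surrogate objectives

Let
$$f_k(\boldsymbol\lambda)=\frac1T\sum_{x\in A}\int_0^{y_x(\boldsymbol\lambda)}q_k(y)\,dy,\qquad \Delta_k(\boldsymbol\lambda)=f_k(\boldsymbol\lambda^*)-f_k(\boldsymbol\lambda).$$
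The surrogate need not be concave. Its partial derivatives are $\partial_if_k(\boldsymbol\lambda)=\sum_{x\in A}p_i(x)q_k(y_x(\boldsymbol\lambda))\in[-3,3]$.

By the Markov brothers' inequality, $|q_k'|\le6k^2/\Lambda$ on $[0,\Lambda]$. Hence, by (2.1), the second derivative of $f_k$ along the segment between two points $\boldsymbol\lambda,\boldsymbol\nu$ of the simplex has absolute value at most
$$\frac{6k^2}{\Lambda T}\sum_{x\in A}\big(y_x(\boldsymbol\nu)-y_x(\boldsymbol\lambda)\big)^2\le12k^2. \tag{6.1}$$

**Lemma 6.1 (Accuracy of the indices).** *With probability at least $1-1/J$, the following event holds:*
$$\mathcal G=\big\{|\hat g_{j,i}-\partial_if_{k_j}(\boldsymbol\lambda_j)|\le1/J\ \text{ for all }j<J,\ i\in[K]\big\}.$$

The proof is in Appendix B.2.

### 6.2. Key argument: bounding the gap in terms of itself

Define $\omega_k(\delta)=2w_k^2+4\Lambda w_k\sqrt\delta$.

**Lemma 6.2 (The gap controls the bias).** *For every $\boldsymbol\lambda$ in the simplex, with $\delta=\Delta(\boldsymbol\lambda)$,*
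$$|\Delta_k(\boldsymbol\lambda)-\delta|\le\omega_k(\delta),\qquad \langle\nabla f_k(\boldsymbol\lambda),\boldsymbol\lambda^*-\boldsymbol\lambda\rangle\ge\Delta_k(\boldsymbol\lambda)-2\omega_k(\delta).$$

*Proof.* Write $y_x=y_x(\boldsymbol\lambda)$, $y_x^*=y_x(\boldsymbol\lambda^*)$, $d_x=|y_x-y_x^*|$ and $s_x=\min(y_x,y_x^*)$. Optimality of $\boldsymbol\lambda^*$ gives $\sum_xe^{-y_x^*}(y_x-y_x^*)\le0$. Therefore
$$T\delta\ge\sum_{x\in A}\big[e^{-y_x}-e^{-y_x^*}+e^{-y_x^*}(y_x-y_x^*)\big].$$
If $y_x<y_x^*$, the bracket equals $e^{-s_x}\int_0^{d_x}te^{-t}dt$. Otherwise it equals $e^{-s_x}\int_0^{d_x}(1-e^{-t})dt$, which is at least as large. Since $d_x\le\Lambda$ and $\Lambda\ge1$,
$$\int_0^{d_x}te^{-t}dt\ge\frac{\min(d_x,1)^2}{2e}\ge\frac{d_x^2}{2e\Lambda^2}.$$
It follows that
$$\frac1T\sum_{x\in A}d_x^2e^{-s_x}\le2e\Lambda^2\delta. \tag{6.2}$$

Let $\boldsymbol\lambda'$ lie on the segment from $\boldsymbol\lambda$ to $\boldsymbol\lambda^*$, so that $y_x(\boldsymbol\lambda')$ lies between $y_x$ and $y_x^*$. Then
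$$\big|\langle\nabla(f-f_k)(\boldsymbol\lambda'),\boldsymbol\lambda^*-\boldsymbol\lambda\rangle\big|\le\frac1T\sum_{x\in A}d_x\Big(w_k^2+w_k\sqrt{y_x+y_x^*}\,e^{-s_x/2}\Big)\le2w_k^2+w_k\sqrt{4e\Lambda^2\delta}\le\omega_k(\delta).$$
The first step uses (3.1). The second uses (2.1), Cauchy–Schwarz and (6.2).

Integrating along the segment proves the first claim. For the second, take $\boldsymbol\lambda'=\boldsymbol\lambda$ and use concavity of $f$ to get $\langle\nabla f_k(\boldsymbol\lambda),\boldsymbol\lambda^*-\boldsymbol\lambda\rangle\ge\delta-\omega_k(\delta)$. Then apply the first claim. ∎

From now on, write $\delta_j=\Delta(\boldsymbol\lambda_j)$.

**Lemma 6.3 (One round).** *On $\mathcal G$, for $j<J$ and $k=k_j$,*
$$(j+1)\Delta_k(\boldsymbol\lambda_{j+1})\le j\Delta_k(\boldsymbol\lambda_j)+2\omega_k(\delta_j)+\frac8J+\frac{6\ell^2}{j+1}.$$

*Proof.* Let $\mathbf g=\nabla f_k(\boldsymbol\lambda_j)$. On $\mathcal G$, the selected coordinate of $\mathbf g$ is within $2/J$ of the largest. Mixing in the uniform distribution costs at most $6/J$. Hence $\langle\mathbf g,\boldsymbol\nu_{j+1}\rangle\ge\langle\mathbf g,\boldsymbol\lambda^*\rangle-8/J$.

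Since $\boldsymbol\lambda_{j+1}=\boldsymbol\lambda_j+(\boldsymbol\nu_{j+1}-\boldsymbol\lambda_j)/(j+1)$, Taylor's formula and (6.1) give
$$(j+1)\big(\Delta_k(\boldsymbol\lambda_j)-\Delta_k(\boldsymbol\lambda_{j+1})\big)\ge\langle\mathbf g,\boldsymbol\lambda^*-\boldsymbol\lambda_j\rangle-\frac8J-\frac{6k^2}{j+1}.$$
Apply the second inequality of Lemma 6.2 and use $k\le\ell$. ∎

Bounding $\delta_j$ by $1$ here would charge order $w_k$ per request. For fixed $\Lambda$, that yields (5.1) with $\sqrt2$ in place of $2$. Following Aznag et al. (2025), we instead insert the unknown bound on the gap into the error term.

The rounds with $k_j=k$ form an interval $\{s_k,\dots,t_k-1\}$, which we call phase $k$. With the sum taken over nonempty phases, put
$$W=\sum_kw_k\sqrt{t_k},\qquad Z=\max_{1\le j\le J}j\delta_j .$$

**Lemma 6.4 (Fixed-point bound).** *On $\mathcal G$, we have $Z\le F(Z)$, where $F(Z)=7\ell^3+8W^2+24\Lambda W\sqrt Z$. Consequently*
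$$Z\le14\ell^3+600\Lambda^2W^2.$$

*Proof.* Fix a phase $k$, put $s=s_k$, and let $s<t\le t_k$. Sum Lemma 6.3 over $s\le j<t$. At both endpoints, replace $\Delta_k$ by $\Delta$ using Lemma 6.2. This gives
$$t\delta_t\le s\delta_s+s\,\omega_k(\delta_s)+t\,\omega_k(\delta_t)+2\sum_{j=s}^{t-1}\omega_k(\delta_j)+\sum_{j=s}^{t-1}\Big(\frac8J+\frac{6\ell^2}{j+1}\Big).$$
Now use $\delta_j\le Z/j$ and $\sum_{j\le t}j^{-1/2}\le2\sqrt t$. The three terms containing $\omega_k$ add up to at most
$$8t_kw_k^2+24\Lambda w_k\sqrt{t_kZ}.$$
Chain these inequalities over consecutive phases, starting from $\delta_1\le1$. For every $t\le J$ we obtain
$$t\delta_t\le9+6\ell^2\log J+8W^2+24\Lambda W\sqrt Z\le F(Z).$$
Finally, $Z\le a+b\sqrt Z$ implies $Z\le2a+b^2$. ∎

### 6.3. Proof of Theorem 4.1

The round $j=t_k-1$ has $k_j=k$, so $(\ell^9J/j)^{k+1}>M$. Thus $t_k\le2j\le2\ell^9JM^{-1/(k+1)}$, and $t_kw_k^2\le2\ell^9J\rho(M,\Lambda)$. There are at most $\ell$ phases, so $W^2\le2\ell^{11}J\rho(M,\Lambda)$. Lemmas 6.1 and 6.4 give
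$$\mathbb E\,\delta_J\le\frac{1+14\ell^3}J+1200\,\ell^{15}\rho(M,\Lambda)\le\ell^C\rho(m,\Lambda),$$
where the last step is Lemma 4.1(d).

Without the early stop, the number of requests to expert $i$ minus $T\lambda_{J,i}$ is a sum of martingale differences with variance $T\,\mathbb E\lambda_{J,i}$. The total number of requests is $\mathrm{Poisson}(T)$, so the early stop removes at most $\sqrt T$ requests in expectation. The actual counts therefore satisfy $\mathbb E\|\mathbf n-T\boldsymbol\lambda_J\|_1\le\sqrt{KT}+\sqrt T$.

By Lemma 2.1 and the Lipschitz property of $\Phi$,
$$\mathrm{Regret}_T\le T\,\mathbb E\,\delta_J+7\sqrt{KT\ell}.$$
The last term is at most $T/J\le T\rho(m,\Lambda)$. ∎

### 6.4. Proof of Theorem 4.2

We describe an item by a type $\mathbf a\in[0,\Lambda]^K$, where $a_i$ is approximately $T$ times its probability under expert $i$. Under hypothesis $h$, all requests should go to expert $h$, but low-order collisions do not reveal $h$.

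**Definition 6.1 (Confusing family).** Finitely supported positive measures $\mu_0,\dots,\mu_K$ on $[0,\Lambda]^K$ form a confusing family of order $k\ge1$ and margin $\gamma$ if the following hold for every $h\in[K]$.

- **(C1)** $\int a_h\,d\mu_0\le1$.
- **(C2)** $\mu_h$ and $\mu_0$ give the same integral to every polynomial of degree at most $k$.
- **(C3)** If $K>2$, then $\mu_h$ and $\mu_0$ have the same marginal on the coordinates other than $h$.
- **(C4)** $\int(a_h-a_i)e^{-a_h}d\mu_h\ge\gamma$ for all $i\ne h$.

**Proposition 6.1 (From confusion to regret).** *If a confusing family of order $k$ and margin $\gamma\ge T^{-1/4}$ exists, then*
$$R^*(T,K,\Lambda)\ge\frac{\gamma\,T\,m^{-1/(k+1)}}{30\,\ell^3}-5\sqrt{KT\ell}.$$

**Lemma 6.5 (Constructions).** *For every $k\ge1$, there are confusing families of order $k$:*

- *(a) for $K=2$, with margin $w_k^2/(288k^4\Lambda)$;*
- *(b) for every $K\ge2$, with margin $E_k^2/(64k^4\Lambda)$.*

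Both statements are proved in Appendix C. We now deduce the theorem.

The widths are nonincreasing, and $m^{-1/(k+1)}\ge1/e$ at $k=\lfloor\ell\rfloor$. Hence some $k\le\ell$ satisfies
$$m^{-1/(k+1)}w_k^2\ge\rho(m,\Lambda)/e\ge1/(eJ).$$

For $K=2$, use Lemma 6.5(a) with this $k$. The margin is $T^{-o(1)}$, and the first term in Proposition 6.1 is at least $T\rho(m,\Lambda)/(C\ell^9)=T^{1-o(1)}$. It dominates the second term. As $\rho(T/2,\Lambda)\ge\rho(T,\Lambda)$, the first bound follows for $K=2$. It extends to all $K$ by duplicating an expert.

For the second bound, use Lemma 6.5(b). Lemma 4.1(a) gives $E_k\ge e^{-\Lambda}w_k/8$, and $e^{-2\Lambda}=T^{-o(1)}$ when $\Lambda\le\sqrt\ell$. The same calculation applies, since $\sqrt{KT\ell}\le T^{0.96}$. ∎

## 7. Conclusion

With overlapping experts, macroscopic optimality requires knowledge of the horizon, and the optimal rate of convergence is $\exp(-(2+o(1))\sqrt{\log(T/K)\log\log T})$. This rate balances the waiting time for collisions of a given order against the squared error of a polynomial approximation. The square comes from bounding the gap in terms of itself, and the lower bounds show that it is the right power.

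The results are asymptotic and worst-case, and the polylogarithmic factors in the proofs are large. Sharpening those factors, finding the constant in the intermediate regime of Theorem 5.2, and obtaining faster rates on restricted classes of overlaps are natural next steps.

## Appendix A. The complete information setting

### A.1. Proof of Lemma 2.1

Generate an infinite sequence of draws for each expert in advance. Let $D(\mathbf n)$ count the distinct interesting items found when the first $n_i$ draws of each expert $i$ are used.

Fix $\mathbf n$ with $\|\mathbf n\|_1\le T$. For independent $n_i'\sim\mathrm{Poisson}(n_i)$ we have $\Phi(\mathbf n)=\mathbb E D(\mathbf n')$. Hence
$$|\mathbb ED(\mathbf n)-\Phi(\mathbf n)|\le\sum_i\sqrt{n_i}\le\sqrt{KT}.$$
Changing one draw changes $D(\mathbf n)$ by at most one, so $D(\mathbf n)$ is sub-Gaussian with variance proxy $T/4$. There are at most $(T+1)^K$ vectors $\mathbf n$. Thus
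$$\mathbb E\max_{\mathbf n}|D(\mathbf n)-\Phi(\mathbf n)|\le\sqrt{KT}+\sqrt{\tfrac T2\log\big(2(T+1)^K\big)}\le2\sqrt{KT\ell}.$$
Every policy therefore has $|\mathbb ED_T-\mathbb E\Phi(\mathbf n)|\le2\sqrt{KT\ell}$.

We always have $\Phi(\mathbf n)\le Tf(\boldsymbol\lambda^*)$, and the fixed allocation $\lfloor T\boldsymbol\lambda^*\rfloor$ comes within $K$ of this value. So $|\mathrm{OPT}_T-Tf(\boldsymbol\lambda^*)|\le2\sqrt{KT\ell}+K$. Adding the two errors proves the lemma. ∎

### A.2. Proof of Proposition 2.1

The interesting items form disjoint blocks $S_{23},S_{24},S_{34}$ of size $2N$ and $S_2,S_3,S_4$ of size $N$. Expert 1 is uniform on the three large blocks. Expert $i\in\{2,3,4\}$ is uniform on the two large blocks carrying the index $i$, on $S_i$, and on $N$ uninteresting items.

With $\mathbf v=\mathbf u/(6N)$ and $i,j$ ranging over $\{2,3,4\}$,
$$\partial_1\Phi=\frac13\sum_{i<j}e^{-v_1-v_i-v_j},\qquad\partial_i\Phi=\frac13\sum_{j\ne i}e^{-v_1-v_i-v_j}+\frac16e^{-v_i}.$$
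At $\mathbf u=(2N,0,0,0)$ we have $\partial_1\Phi-\partial_i\Phi=e^{-1/3}/3-1/6>0.07$. At $\mathbf u=(0,6N,6N,6N)$ we have $\partial_i\Phi-\partial_1\Phi=e^{-1}/6-e^{-2}/3>0.016$.

Let $n'$ be the number of requests to expert 1 among the first $2N$. By concavity and Lemma 2.1, the two regrets add up to at least
$$0.07(2N-\mathbb En')+0.016\,\mathbb En'-O(\sqrt{N\log N})\ge0.03N.\qquad∎$$

## Appendix B. Approximation and estimation

### B.1. Proof of Lemma 4.1

Definition 3.1 and $w_k\le1$ give $w_k^2\le E_k\le2w_k$.

Let $S=U-U'$, where $U,U'$ are independent $\mathrm{Poisson}(\Lambda/4)$ variables. With $y=\Lambda(1-\cos\theta)/2$ we have $e^{-y}=\mathbb E\cos(S\theta)$. Polynomials in $y$ of degree less than $k$ are exactly the cosine polynomials of degree less than $k$. Truncating the series bounds $E_k$ from above. The coefficient of $\cos k\theta$, which is $2\mathbb P(S=k)$, is at most $2E_k$. Hence
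$$\mathbb P(S=k)\le E_k\le\mathbb P(|S|\ge k). \tag{B.1}$$

**(a)** We have $\mathbb P(S=k)\ge\mathbb P(U=k,U'=0)=e^{-\Lambda/2}b_k$. For the last inequality, interpolate $e^{-y}$ at $0$ and at the $k-1$ Chebyshev zeros of $[0,\Lambda]$. The interpolation error is at most
$$\frac{2y(\Lambda/4)^{k-1}}{k!}=\frac{8y}\Lambda b_k\le8e^{\Lambda/2}b_k\sqrt{ye^{-y}}.$$

**(b)** Put $L=\log m\in[\ell/10,\ell]$ and $D=\log(\ell/\Lambda^2)\to\infty$. By (a),
$$\log\frac1\rho=\inf_k\Big\{\frac L{k+1}+2\log\frac1{w_k}\Big\},\qquad 2\log\frac1{w_k}=2k\log\frac k\Lambda+O(k+\Lambda).$$
Taking $k=\lceil\sqrt{L/D}\rceil$ bounds the infimum above by $(2+o(1))\sqrt{LD}$.

If $k+1\le\frac12\sqrt{L/D}$, the first term alone is at least $2\sqrt{LD}$. Otherwise $2\log(k/\Lambda)\ge D-\log D-O(1)$, and the sum is at least
$$\frac L{k+1}+(1-o(1))(k+1)D-O(\Lambda)\ge(2-o(1))\sqrt{LD}.$$

**(c)** Put $k_0=(\ell\Lambda)^{1/3}=O(\Lambda)$, so that $z=\ell/k_0=k_0^2/\Lambda$. If $k<k_0$, then $m^{-1/(k+1)}\le e^{-\Omega(z)}$. If $k\ge k_0$, then (B.1) and Bernstein's inequality give
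$$w_k^2\le2\exp\Big(-\frac{k_0^2}{\Lambda+2k_0/3}\Big)\le2e^{-\Omega(z)}.$$
This proves the lower bound on $\log(1/\rho)$.

For the upper bound, let $h=\lfloor\Lambda/4\rfloor$ be the mode of $U$, which has probability $\Omega(\Lambda^{-1/2})$. Then
$$\mathbb P(S=k)\ge\mathbb P(U=h)^2\prod_{i=1}^k\frac{\Lambda/4}{h+i}\ge\Omega(\Lambda^{-1})\,e^{-4k^2/\Lambda}.$$
Take $k=\lceil k_0\rceil$ and use $w_k\ge\mathbb P(S=k)/2$.

**(d)** Monotonicity and (b) give $\rho(m,\Lambda)\ge\rho(T,1)\ge1/J$. Let $M=m/J^6$, so that $\log M\ge\ell/20$. If $(k+1)\log J\le\log M$, then $M^{-1/(k+1)}w_k^2\le1/J\le\rho(m,\Lambda)$. For every other $k$,
$$\frac{M^{-1/(k+1)}}{m^{-1/(k+1)}}=J^{6/(k+1)}\le\exp\frac{6\log^2J}{\log M}\le\ell^C.\qquad∎$$

### B.2. Proof of Lemma 6.1

Generate in advance a batch of draws for every round and every possible choice of expert. Fix $j<J$, an expert $i$, and a deterministic sequence $I_1,\dots,I_j$. Put $k=k_j$.

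The counts $N_{i',x}$ are then independent Poisson variables with means $u_{i'}p_{i'}(x)$. In particular, $N_x$ has mean $y_x/r$, where $y_x=y_x(\boldsymbol\lambda_j)$. Also $u_i\ge m/J^2$.

Repeated use of the Markov brothers' inequality gives $|c_d|\Lambda^d\le3(2k^2)^d$. Hence
$$\sum_{d<k}|c_d|\Lambda^d\le\ell^{3k}\le T. \tag{B.2}$$
Write $\hat g_{j,i}=u_i^{-1}\sum_{x\in A}\xi_x$, where
$$\xi_x=N_{i,x}\,\varphi(N_x-1),\qquad\varphi(N)=\mathbf 1\{0\le N\le\ell^3-1\}\sum_dc_dr^d(N)_d .$$
We use the Poisson identities $\mathbb E[N_{i,x}\psi(N_x-1)]=u_ip_i(x)\,\mathbb E\psi(N_x)$ and $\mathbb E[(N_x)_d\psi(N_x)]=(y_x/r)^d\,\mathbb E\psi(N_x+d)$.

*Bias.* Without the upper cutoff in $\varphi$, these identities give mean exactly $\partial_if_k(\boldsymbol\lambda_j)$. By (B.2), the cutoff changes the mean by at most
$$T\,\mathbb P\big(\mathrm{Poisson}(\ell^2)>\ell^3-\ell\big)\le Te^{2\ell^2+\ell-\ell^3}\le\frac1{2J}.$$

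*Fluctuations.* The $\xi_x$ are independent. By (B.2), $|\xi_x|\le(\ell^6r)^k\le M$ and $\sum_x\mathbb E|\xi_x|\le u_i\ell^{3k}$. Therefore $\sum_x\mathbb E\xi_x^2\le u_i(\ell^9r)^k\le u_iM$. Bernstein's inequality gives
$$\mathbb P\Big(|\hat g_{j,i}-\mathbb E\hat g_{j,i}|>\frac1{2J}\Big)\le2\exp\Big(-\frac{u_i}{12J^2M}\Big)\le2e^{-J^2/12}.$$

There are at most $JK^J\le Je^{J\ell}$ choices of $(j,i,I_1,\dots,I_j)$. Since $J/\ell\to\infty$, a union bound gives failure probability at most $1/J$. The bound covers the sequence that the algorithm actually selects. ∎

## Appendix C. Lower bound lemmas

### C.1. Proof of Lemma 6.5

We use two tools.

*A dual certificate.* Let $\beta>0$ be continuous on $[0,\Lambda]$, and suppose that no polynomial $q$ of degree less than $k$ satisfies $|e^{-y}-q(y)|\le\beta(y)$ throughout. By continuity, the constraints indexed by $y\in(0,\Lambda]$ are already infeasible. Any $k$ of them define a compact set, so finitely many are infeasible. Farkas' lemma gives points $y_j\in(0,\Lambda]$ and reals $\sigma_j$ with
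$$\sum_j\sigma_jq(y_j)=0\quad(\deg q<k),\qquad\sum_j\sigma_je^{-y_j}>\sum_j|\sigma_j|\beta(y_j). \tag{C.1}$$

*A differentiation formula.* Let $z_l=(1-\cos(\pi l/k))/2$ for $0\le l\le k$. Let $d_l$ be the derivative at $0$ of the Lagrange basis polynomial for the node $z_l$. Then
$$\sum_ld_l\,q(z_l)=q'(0)\quad(\deg q\le k),\qquad\sum_l|d_l|=2k^2. \tag{C.2}$$
For the second identity, note that $d_l$ has sign $(-1)^{l-1}$. Apply the first identity to the degree-$k$ Chebyshev polynomial evaluated at $1-2z$, which equals $(-1)^l$ at $z_l$ and has derivative $-2k^2$ at $0$. The first identity also gives $\sum_ld_l=0$ and $\sum_ld_lz_l=1$.

**(a)** Put $w=w_k/2$ and $\beta(y)=w^2+w\sqrt{ye^{-y}}$. Take a certificate (C.1), and let $B=\sum_j|\sigma_j|\beta(y_j)$. Define
$$h_j=\frac{w^2y_j}{12k^2\Lambda\,\beta(y_j)}\le\frac{\min(1,y_j)}{12}.$$
Let $\alpha$ be the signed measure with weight $\sigma_jd_l/h_j$ at the point $(y_j,\,y_j-h_jz_l)$. For every polynomial $H$ of degree at most $k$, (C.2) and (C.1) give
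$$\int H\,d\alpha=-\sum_j\sigma_j\,\partial_2H(y_j,y_j)=0 .$$

Form a positive measure $\mu$ by keeping the positive atoms of $\alpha$ and reflecting each negative atom across the diagonal, with its sign reversed. This does not change the integral of an antisymmetric function. Hence $\mu$ and its reflection agree on all polynomials of degree at most $k$.

Let $G(a,b)=(a-b)e^{-a}$. Then $\int G\,d\alpha=\sum_j\sigma_je^{-y_j}>B$. Reflecting an atom of weight $-c$ at $(a,b)=(y_j,y_j-h_jz_l)$ changes this integral by
$$c\,(a-b)(e^{-a}-e^{-b})\ge-2c\,h_j^2e^{-y_j}.$$
Since $w^2ye^{-y}\le\beta(y)^2$, the total loss is at most $4k^2\sum_j|\sigma_j|h_je^{-y_j}\le B/3$. Thus $\int G\,d\mu\ge2B/3$. On the other hand,
$$\int(a+b)\,d\mu\le4k^2\sum_j\frac{|\sigma_j|y_j}{h_j}=\frac{48k^4\Lambda B}{w^2}.$$

Rescale $\mu$ so that $\int(a+b)\,d\mu=1$. Then $\int G\,d\mu\ge w^2/(72k^4\Lambda)=w_k^2/(288k^4\Lambda)$. Take $\mu_0=\mu_1=\mu$, and let $\mu_2$ be the reflection of $\mu$.

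**(b)** Put $\varepsilon=E_k/2$ and $\eta=\varepsilon/(4k^2\Lambda)$. Take a certificate (C.1) for the constant function $\beta=\varepsilon$, scaled so that $\sum_j|\sigma_j|=1$.

Associate with each tuple $(j,l_1,\dots,l_K)$ the type with coordinates $a_i=y_j(1-\eta z_{l_i})$. The measure $\mu_0$ gives this tuple the weight
$$\frac{|\sigma_j|}{y_j}\prod_{i=1}^K\frac{|d_{l_i}|}{2k^2}.$$
The measure $\mu_h$ multiplies that weight by $1-\operatorname{sign}(\sigma_jd_{l_h})\ge0$. Condition (C1) holds because $a_i\le y_j$, and (C3) holds because $\sum_ld_l=0$.

For a polynomial $H$ of degree at most $k$, (C.2) gives
$$\int H\,d(\mu_h-\mu_0)=\frac\eta{2k^2}\sum_j\sigma_j\,\mathbb E\big[\partial_hH(y_j\mathbf V)\big].$$
Here $V_h=1$, and the other coordinates of $\mathbf V$ independently equal $1-\eta z_l$ with probability $|d_l|/(2k^2)$. The expectation is a polynomial in $y_j$ of degree less than $k$. So the sum vanishes, which proves (C2).

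For (C4), write $(a_h-a_i)e^{-a_h}=\eta y_j(z_{l_i}-z_{l_h})e^{-a_h}$. The tuples with a given $j$ have total $\mu_h$-weight $|\sigma_j|/y_j$. Replacing $e^{-a_h}$ by $e^{-y_j}$ therefore changes the integral by at most $\eta^2\Lambda$.

After this replacement, the integral against $\mu_0$ is zero by symmetry. The integral against $\mu_h-\mu_0$ is $\frac\eta{2k^2}\sum_j\sigma_je^{-y_j}\ge\frac{\eta\varepsilon}{2k^2}$. The margin is thus at least
$$\frac{\eta\varepsilon}{2k^2}-\eta^2\Lambda=\frac{E_k^2}{64k^4\Lambda}.\qquad∎$$

### C.2. Proof of Proposition 6.1

We compare a null hypothesis with $K$ alternatives, as in Auer et al. (2002). Put $\tau=Tm^{-1/(k+1)}/\ell^3$. Extra requests cannot hurt, so assume that the policy makes $T$ requests, and extend it arbitrarily beyond the horizon.

**Step 1: random instances.** By (C2), all the measures have the same total mass $|\mu|$. Take $A=\{1,\dots,N\}$ with $N\ge T|\mu|$, and add one uninteresting item $0$. Under hypothesis $h\in\{0,\dots,K\}$, the items of $A$ receive independent types $\mathbf a(x)$ with law $(T/N)\mu_h$, the remaining probability being placed on the zero type.

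We run the interaction in continuous time. While expert $i$ is being queried, item $x\in A$ rings at rate $a_i(x)/T$, and item $0$ rings at rate $1+T^{-1/3}-\int a_i\,d\mu_0>0$. The first ring is the answer, and the policy then chooses the next expert. If $W_i$ denotes the total rate, the answers are independent draws with $p_i(x)=a_i(x)/(TW_i)$ on $A$.

For $h\ge1$, let $\mathcal E_h$ be the event that
$$1\le W_i\le1+2T^{-1/3}\ \text{ for all }i,\qquad\frac1T\sum_{x\in A}\big(a_h(x)-a_i(x)\big)e^{-a_h(x)}\ge\gamma-T^{-1/3}\ \text{ for all }i\ne h.$$
By (C2) and (C4), each condition allows a deviation of $T^{-1/3}$ from the mean. The sums have independent terms bounded by $\Lambda/T$, with total variance at most $2\Lambda/T$. Bernstein's inequality and a union bound give $\mathbb P_h(\mathcal E_h)=1-o(1)$.

On $\mathcal E_h$, the instance belongs to $\mathcal H_\Lambda$. Moreover, $\partial_hf(\mathbf e_h)-\partial_if(\mathbf e_h)\ge\gamma-O(\Lambda T^{-1/3})\ge\gamma/2$ for $i\ne h$. Concavity then gives
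$$Tf(\boldsymbol\lambda^*)-\Phi(\mathbf n)\ge\frac\gamma2\sum_{i\ne h}n_i. \tag{C.3}$$

**Step 2: a neglected expert.** Let $U_i$ be the time spent on expert $i$ during $[0,\tau]$. Choose $h$ with $\mathbb E_0U_h\le\tau/K$, and put $\kappa=3\tau/(2K)\le3\tau/4$. Markov's inequality gives $\mathbb P_0(U_h<\kappa)\ge1/3$.

Stop the process at time $\tau$, or earlier if the time spent on $h$ reaches $\kappa$. We show that its laws under hypotheses $0$ and $h$ are within $o(1)$ in total variation.

**Step 3: indistinguishability.** Change the law of the types one item at a time. When changing item $x$, condition on the policy's randomness and on the types and driving Poisson processes of all other items. The stopped trajectory is then a function of the ring times $t_1<\dots<t_d$ of $x$. Given the type $\mathbf a$, these times have density
$$\prod_{s=1}^d\frac{a_{i_s}}T\cdot e^{-\langle\mathbf u,\mathbf a\rangle/T}.$$
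Here $i_s$ is the expert being queried at time $t_s$, and $\mathbf u$ lists the times spent on the experts. Both depend only on the ring times, and $\|\mathbf u\|_1\le\tau$ and $u_h\le\kappa$.

Expand the exponential into monomials in $\mathbf a$, and integrate against the difference $(T/N)(\mu_h-\mu_0)$ of the two type laws. Monomials of degree at most $k$ vanish by (C2). If $K>2$, those not containing $a_h$ vanish by (C3).

Consider the monomials of degree $D>k$ that contain $a_h$. Each is at most $a_h\Lambda^{D-1}$, and $\int a_h\,d(\mu_h+\mu_0)\le2$. The number of rings $d$ takes at most $D+1$ values. For each $d$, the absolute coefficients of these monomials, integrated over the ring times, sum to at most $D\kappa\tau^{D-1}/T^D$. To see this, choose which of the $D$ factors is $a_h$:

- If it comes from the exponential, its coefficient is $u_h/T\le\kappa/T$.
- If it is the $s$th ring, then given $t_1,\dots,t_{s-1}$, the times $t_s$ with $i_s=h$ form a set of length at most $\kappa$.

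Every other factor contributes at most $\tau/T$.

Sum over the $N$ items, and use $D(D+1)\le3^D$ and $\tau\Lambda/T\le m^{-1/(k+1)}/\ell$. These monomials contribute at most
$$2\kappa\sum_{D>k}D(D+1)\Big(\frac{\tau\Lambda}T\Big)^{D-1}\le12\kappa\Big(\frac{3\tau\Lambda}T\Big)^k\le6m\Big(\frac{3\tau\Lambda}T\Big)^{k+1}\le6\Big(\frac3\ell\Big)^{k+1}=o(1).$$
If $K=2$, the remaining monomials contain the other coordinate. They obey the same bound with $\tau\le2\kappa$ in place of $\kappa$. Therefore $\mathbb P_h(U_h<\kappa)\ge1/3-o(1)$.

**Step 4: regret.** On $\mathcal E_h\cap\{U_h<\kappa\}$, the policy spends time at least $\tau/4$ on experts other than $h$, and these answer at rate at least $1$. The expected number of their answers by time $\tau$, counted on $\mathcal E_h$, is thus at least $(1/12-o(1))\tau$.

On $\mathcal E_h$, the total number of answers by time $\tau$ is stochastically dominated by $\mathrm{Poisson}(2\tau)$. Its expected excess over $T$ is therefore $o(1)$. Hence some instance in $\mathcal E_h$ has $\mathbb E\sum_{i\ne h}n_i\ge\tau/15$. Inequality (C.3) and Lemma 2.1 show that its regret is at least $\gamma\tau/30-5\sqrt{KT\ell}$. ∎
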